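# A short proof of the oracle inequality for pointwise density estimation under local differential privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schluttenhofer and Johannes (2022) established an oracle inequality for a privatised kernel density estimator tuned by a Goldenshluger–Lepski rule with an empirical variance term. We give a short, self-contained proof for the same estimator, with the same numerical constants. The sampling error, the privacy noise and the random threshold are controlled together, by one exponential moment of a sum with negative mean. No concentration result for the empirical variance is needed. The argument removes the remainder term from the inequality and also covers the projection estimator.

## 1 Introduction

We study the estimation of a density $f$ at a given point $t$ when each of $n$ data holders owns one of the real random variables

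$$X_i\overset{\text{iid}}{\sim} f,\qquad i\in\{1,\dots,n\},$$

and discloses only an $\alpha$-differentially private view of it. For this problem Schluttenhofer and Johannes [2022], abbreviated [SJ], construct kernel estimators $\hat f_h(t)$, $h\in\mathcal H$, and a data-driven bandwidth $\hat h$. Their main result, Theorem 3.4, is the oracle inequality

$$\mathbb E|\hat f_{\hat h}(t)-f(t)|^2\le 16\min_{h\in\mathcal H}\{\mathrm{bias}^2(h)+V(h)\}+\frac{C}{n\alpha^2},\tag{1.1}$$

where $V(h)$ is a variance term inflated by $\log n$, and $C$ depends only on the sup-norm of the kernel.

Section 2 fixes the setting and discusses earlier work. In Section 3 we prove (1.1) with $C=0$, and Section 4 transfers the result to projection estimators. The minimax lower bounds of [SJ] are separate results and are not revisited.

The simplification comes from one observation. The selection rule compares stochastic errors with a multiple of the root mean square of the released data. A root mean square is at least the mean absolute value, which is an average of independent terms. For either sign of the error, "error minus threshold" is therefore bounded by a single iid average, and the Laplace noise makes its expectation strictly negative.

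## 2 Review of the estimators and the privacy mechanism

**Pointwise density estimation.** Kernel and projection estimators of $f(t)$ are the empirical means of

$$g_h(x):=\frac1hK\Big(\frac{x-t}{h}\Big)\qquad\text{and}\qquad g_d(x):=\sum_{j=1}^d\varphi_j(x)\varphi_j(t),$$

respectively. Here $K$ is a bounded kernel with integral one. In the second case $f$ is supported on $[0,1]$ and $(\varphi_j)_{j\ge1}$ is orthonormal in $\mathcal L^2([0,1])$.

**Local differential privacy.** A view $Z$ of $X$ is $\alpha$-differentially private if

$$\mathbb P(Z\in B\mid X=x)\le e^\alpha\,\mathbb P(Z\in B\mid X=x')$$

for all $x,x'$ and all measurable $B$. The views below are obtained by adding Laplace noise, as in Dwork et al. [2006].

**Reminder 2.1 (Laplace distribution).** A variable $\xi\sim\mathrm{Laplace}(0,1)$ has density $\frac12e^{-|x|}$. It is symmetric, and $\mathbb E|\xi|^k=k!$ for $k\in\mathbb N$.

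**Adaptivity under privacy constraints.** The rule of [SJ] follows Goldenshluger and Lepski [2011]: it estimates the bias by comparing pairs of estimators and adds a variance term. The data holders must therefore release one value for each candidate tuning parameter, and the privacy budget is divided equally among these values.

**Related literature.** Other adaptive private density estimators are studied by Kroll [2021], Amorino and Gloter [2023], Randrianarisoa et al. [2025] and Cai et al. [2025]. The only earlier proof of (1.1) known to us is the original one. It replaces the random variance term by a deterministic one and then bounds three remainders:

- the error of the empirical variance, by Petrov's moment inequality of order twelve ([SJ], Lemma 3.7);
- the sampling error, by Bernstein's inequality and tail integration (Lemma 3.8);
- the privacy noise, by a Laplace tail bound and a second tail integration (Lemma 3.9).

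Without privacy, Bertin and Klutchnikoff [2016] analyse a similar rule. They too begin by passing to an event on which the empirical variances are close to their means.

Here Lemma 3.4 replaces all three bounds and is proved from scratch. Several ingredients of our argument are borrowed. The comparison (3.6) is the usual first step for such rules and occurs in the proof of Lemma 3.6 of [SJ]. A maximal excess over random thresholds, like our variable $R$, appears in Bertin and Klutchnikoff [2016]. Treating a sum jointly with its empirical scale is the idea of self-normalisation (see de la Peña et al. [2004]), and Shao [1997] reduces such problems to iid sums through a different linearisation. The series expansion in Lemma 3.4 is the one from the textbook proof of Bernstein's inequality (Boucheron et al. [2013], Section 2.8).

## 3 Privatised kernel density estimation

### 3.1 Upper bound for KDE

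Throughout this section we assume

$$\alpha\in(0,1),\qquad n\ge2,\qquad \mathcal H\subseteq[1/n,1],\qquad 1\le|\mathcal H|\le n.\tag{3.1}$$

Theorem 3.4 of [SJ] assumes $\alpha\in(0,1)$, $\mathcal H\subseteq(0,1)$, $|\mathcal H|\le n$ and $nh\ge\max(\log n,1)$ for all $h\in\mathcal H$. These conditions imply (3.1).

Put $\kappa:=\|K\|_\infty$. The only property of $g_h$ that we use is $|g_h|\le\kappa/h$. For every $h\in\mathcal H$, data holder $i$ publishes

$$Z_{i,h}:=g_h(X_i)+b_h\xi_{i,h},\qquad b_h:=\frac{2\kappa|\mathcal H|}{\alpha h},$$

where the $\xi_{i,h}$ are iid $\mathrm{Laplace}(0,1)$ and independent of the raw sample. The release is $\alpha$-differentially private, because the ratio of its conditional densities given $x$ and $x'$ is at most $\exp\big(\sum_h|g_h(x)-g_h(x')|/b_h\big)\le e^\alpha$.

Suppressing the argument $t$ of the estimators, we write

$$\hat f_h:=\frac1n\sum_{i=1}^nZ_{i,h},\qquad f_h:=\mathbb E\hat f_h,\qquad \hat\sigma_h^2:=\frac1n\sum_{i=1}^nZ_{i,h}^2,\qquad \sigma_h^2:=\mathbb EZ_{1,h}^2.$$

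Since $|\mathcal H|/\alpha\ge1$ and $\sigma_h^2=\mathbb Eg_h^2(X_1)+2b_h^2$, we have

$$|g_h|\le\frac{b_h}2,\qquad 2b_h^2\le\sigma_h^2\le\frac94b_h^2.\tag{3.2}$$

Independence across data holders gives the risk bound for a fixed bandwidth:

$$\mathbb E|\hat f_h-f_h|^2\le\frac{\sigma_h^2}n,\qquad \mathbb E|\hat f_h-f(t)|^2\le|f_h-f(t)|^2+\frac{\sigma_h^2}n.\tag{3.3}$$

### 3.2 Adaptation for privatised KDE

Let $\{x\}_+:=\max(x,0)$, $c_1:=600$ and $c_2:=432$. The selection rule of [SJ] is

$$\begin{aligned}
\hat V(h)&:=\Big(2c_1\frac{\hat\sigma_h^2}{n}+\frac{c_2}{nh}\Big)\log n,\\
\hat A(h)&:=\max_{\eta\in\mathcal H,\ \eta\le h}\big\{|\hat f_h-\hat f_\eta|^2-\hat V(h)-\hat V(\eta)\big\}_+,\\
\hat h&\in\operatorname*{arg\,min}_{h\in\mathcal H}\{\hat A(h)+\hat V(h)\},
\end{aligned}\tag{3.4}$$

with ties broken in any measurable way. Its risk is compared with

$$\mathrm{bias}^2(h):=\max_{\eta\in\mathcal H,\ \eta\le h}|f_\eta-f(t)|^2,\qquad V(h):=\Big(c_1\frac{\sigma_h^2}{n}+\frac{c_2}{nh}\Big)\log n.$$

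In [SJ] the bias term is the supremum over all $\eta\le h$, which is at least as large. The next theorem therefore contains (1.1).

**Theorem 3.1 (Oracle inequality).** Under (3.1), for every density $f$, the bandwidth $\hat h$ in (3.4) satisfies

$$\mathbb E|\hat f_{\hat h}-f(t)|^2\le16\min_{h\in\mathcal H}\{\mathrm{bias}^2(h)+V(h)\}.$$

We first record the rate that follows on a dyadic grid.

**Corollary 3.2.** Let $n\ge4$, $r:=(\log n)^3/(n\alpha^2)\le1$ and $\mathcal H:=\{2^{-j}:j\in\mathbb N,\ 1\le j\le\log_2n\}$. Suppose that $|\mathbb Eg_h(X_1)-f(t)|^2\le ch^{2\beta}$ for some $c,\beta>0$ and all $h\in(0,1)$. Then

$$\mathbb E|\hat f_{\hat h}-f(t)|^2\le C\,r^{\frac{2\beta}{2\beta+2}},$$

where $C$ depends only on $c$ and $\kappa$.

*Proof.* The number $h_*:=r^{1/(2\beta+2)}$ lies in $[n^{-1/2},1]$, so $\mathcal H$ contains some $h\in[h_*/2,h_*)$. For this bandwidth $\mathrm{bias}^2(h)\le ch_*^{2\beta}$. By (3.2) and $|\mathcal H|\le\log_2n$, we also have $V(h)\le C'r/h^2\le4C'h_*^{2\beta}$, with $C'$ depending only on $\kappa$. Now apply Theorem 3.1. ∎

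*Proof of Theorem 3.1.* Fix $h\in\mathcal H$ and put $B:=\sqrt{\mathrm{bias}^2(h)}$. We shall twice use the Cauchy–Schwarz inequality in the form

$$\Big(\sum_jx_j\Big)^2\le\sum_j\frac{x_j^2}{w_j}\qquad\text{for weights } w_j>0\text{ with }\sum_jw_j=1.\tag{3.5}$$

*Step 1: reduction to $\hat A(h)$.* The definition of $\hat A$, its non-negativity and the minimality of $\hat h$ give

$$|\hat f_{\hat h}-\hat f_h|^2\le\hat A(\max(h,\hat h))+\hat V(h)+\hat V(\hat h)\le2\big(\hat A(h)+\hat V(h)\big).\tag{3.6}$$

Apply (3.5) with weights $\frac14,\frac34$ to the sum $(\hat f_h-f(t))+(\hat f_{\hat h}-\hat f_h)$. By (3.3), (3.6) and $\mathbb E\hat V(h)\le2V(h)$,

$$\mathbb E|\hat f_{\hat h}-f(t)|^2\le4B^2+4\frac{\sigma_h^2}n+\frac83\,\mathbb E\hat A(h)+\frac{16}3V(h).$$

It now suffices to prove

$$\mathbb E\hat A(h)\le\frac92B^2+1080\,\frac{\sigma_h^2}n.\tag{3.7}$$

Indeed, $\log n\ge\frac23$ gives $\sigma_h^2/n\le V(h)/400$. The risk is then at most

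$$16B^2+\Big(\frac{2884}{400}+\frac{16}3\Big)V(h)\le16\big(B^2+V(h)\big).$$

*Step 2: proof of (3.7).* Let $\varepsilon:=\sqrt{120\log(n)/n}$, so that $\hat V(\eta)\ge10\varepsilon^2\hat\sigma_\eta^2$ for all $\eta\in\mathcal H$.

If $\varepsilon>\frac12$, then $\hat V(\eta)\ge2\hat\sigma_\eta^2\ge2\hat f_\eta^2$ for all $\eta$. Since $|\hat f_h-\hat f_\eta|^2\le2\hat f_h^2+2\hat f_\eta^2$, we get $\hat A(h)=0$.

Suppose now that $\varepsilon\le\frac12$, and set

$$R:=\max_{\eta\in\mathcal H}\big\{|\hat f_\eta-f_\eta|-\varepsilon\hat\sigma_\eta\big\}_+.$$

By (3.2), Lemma 3.4 below applies to each $\eta$. We have $n\varepsilon^2\ge80$ and $e^{-n\varepsilon^2/40}=n^{-3}$, while (3.1) gives $|\mathcal H|\le n$ and $b_\eta=b_hh/\eta\le nb_h$. Bounding the maximum by the sum,

$$\mathbb ER^2\le\frac{10}{n^4}\sum_{\eta\in\mathcal H}b_\eta^2\le\frac{10b_h^2}n\le\frac{5\sigma_h^2}n.\tag{3.8}$$

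For $\eta\in\mathcal H$ with $\eta\le h$, the triangle inequality yields

$$|\hat f_h-\hat f_\eta|\le2B+\varepsilon\hat\sigma_\eta+\big(|\hat f_h-f_h|+R\big).$$

Square this using (3.5) with weights $\frac89,\frac1{10},\frac1{90}$. The middle term contributes $10\varepsilon^2\hat\sigma_\eta^2\le\hat V(\eta)$, and $\hat V(\eta)$ is subtracted in the definition of $\hat A(h)$. Hence

$$\hat A(h)\le\frac92B^2+180\big(|\hat f_h-f_h|^2+R^2\big).$$

Taking expectations and inserting (3.3) and (3.8) proves (3.7). ∎

**Remark 3.3.** (i) The unequal weights above serve to obtain the constant 16. The proof of Lemma 3.6 in [SJ] bounds $|f_h-f_\eta|^2$ by $\mathrm{bias}^2(h)$, whereas the triangle inequality gives only $4\,\mathrm{bias}^2(h)$. With that factor, their calculation yields 52 in front of the bias. Theorem 3.1 confirms the constant they state.

(ii) Corollary 3.5 of [SJ] states a rate with a single logarithm for a grid of $n$ bandwidths. That rate does not follow from (1.1), since $V(h)\ge4800\,\kappa^2|\mathcal H|^2\log(n)/(n\alpha^2h^2)$, and we do not claim it. The factor $|\mathcal H|^2$ accounts for the two further logarithms in Corollary 3.2.

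**Lemma 3.4 (Concentration with a random threshold).** Let $Z=S+b\xi$, where $b>0$, $|S|\le b/2$, and $\xi\sim\mathrm{Laplace}(0,1)$ is independent of $S$. For iid copies $Z_1,\dots,Z_n$ of $Z$, put $\bar Z:=\frac1n\sum_iZ_i$ and $\hat\sigma:=\big(\frac1n\sum_iZ_i^2\big)^{1/2}$. Then, for $0<\varepsilon\le\frac12$,

$$\mathbb E\big\{|\bar Z-\mathbb EZ|-\varepsilon\hat\sigma\big\}_+^2\le\frac{800\,b^2}{n^2\varepsilon^2}\,e^{-n\varepsilon^2/40}.$$

*Proof of Lemma 3.4.* By scaling we may take $b=1$. Since $\hat\sigma\ge\frac1n\sum_i|Z_i|$,

$$|\bar Z-\mathbb EZ|-\varepsilon\hat\sigma\le\max_\pm\frac1n\sum_{i=1}^nW_i^\pm,\qquad W_i^\pm:=\pm(Z_i-\mathbb EZ)-\varepsilon|Z_i|.$$

Fix a sign and let $W:=\pm(Z-\mathbb EZ)-\varepsilon|Z|$. By symmetry of $\xi$ and independence,

$$\mathbb E|Z|=\tfrac12\,\mathbb E\big(|\xi+S|+|\xi-S|\big)\ge\mathbb E|\xi|=1,$$

so $\mathbb EW\le-\varepsilon$. Moreover,

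$$|W|\le1+|\xi|+\varepsilon\big(\tfrac12+|\xi|\big)\le3\cdot\frac{1+|\xi|}2,$$

so convexity gives $\mathbb E|W|^k\le3^k(1+k!)/2\le3^kk!$ for $k\ge1$.

Take $\lambda:=\varepsilon/20$. As $3\lambda\le\frac1{10}$, expanding the exponential shows

$$\mathbb Ee^{\lambda W}\le1-\lambda\varepsilon+\sum_{k\ge2}(3\lambda)^k\le1-\lambda\varepsilon+10\lambda^2=1-\frac{\varepsilon^2}{40}.$$

Finally, $\{x\}_+^2\le e^x$ for all real $x$, and therefore

$$\mathbb E\Big\{\frac1n\sum_{i=1}^nW_i^\pm\Big\}_+^2\le\frac{(\mathbb Ee^{\lambda W})^n}{(n\lambda)^2}\le\frac{400}{n^2\varepsilon^2}\,e^{-n\varepsilon^2/40}.$$

Adding the bounds for the two signs completes the proof. ∎

## 4 Privatised projection density estimation

### 4.1 Upper bound for PDE

Let $t\in[0,1]$ and assume, as in [SJ], that $\sup_x\sum_{j=1}^d\varphi_j^2(x)\le\phi_od$ for all $d\in\mathbb N$. The Cauchy–Schwarz inequality then gives $|g_d|\le\phi_od$. For a non-empty set $\mathcal D\subseteq\{1,\dots,n\}$, the releases and estimators are

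$$Z_{i,d}:=g_d(X_i)+\frac{2\phi_o|\mathcal D|d}{\alpha}\,\xi_{i,d},\qquad \hat f_d:=\frac1n\sum_{i=1}^nZ_{i,d},\qquad d\in\mathcal D.$$

This is the mechanism of Section 3 with $h=1/d$ and $\kappa=\phi_o$. Writing $f_d:=\mathbb E\hat f_d$, the bounds (3.2) and (3.3), which hold for every $n\ge1$, give

$$\mathbb E|\hat f_d-f(t)|^2\le|f_d-f(t)|^2+\frac{9\phi_o^2|\mathcal D|^2d^2}{n\alpha^2}.\tag{4.1}$$

### 4.2 Adaptation for privatised PDE

Define $\hat V(d)$, $\hat A(d)$, $\hat d$, $\mathrm{bias}^2(d)$ and $V(d)$ by substituting $h=1/d$ in Section 3.2. The maxima now run over $D\in\mathcal D$ with $D\ge d$, and $\hat d$ is the dimension selected in [SJ].

**Theorem 4.1 (Oracle inequality).** For $\alpha\in(0,1)$ and $n\ge2$,

$$\mathbb E|\hat f_{\hat d}-f(t)|^2\le16\min_{d\in\mathcal D}\{\mathrm{bias}^2(d)+V(d)\}.$$

*Proof.* The set $\mathcal H:=\{1/d:d\in\mathcal D\}$ satisfies (3.1). The proof of Theorem 3.1 uses the functions $g_h$ only through $|g_h|\le\kappa/h$, so it applies unchanged. ∎

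Theorem 4.5 of [SJ] also admits $n=1$. In that case $\mathcal D=\{1\}$, and their inequality follows from (4.1) with remainder $9\phi_o^2/\alpha^2$. Both oracle inequalities of [SJ] are thus recovered in full.

## Bibliography

C. Amorino and A. Gloter. Minimax rate for multivariate data under componentwise local differential privacy constraints. arXiv:2305.10416, 2023.

K. Bertin and N. Klutchnikoff. Pointwise adaptive estimation of the marginal density of a weakly dependent process. arXiv:1604.00039, 2016.

S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence.* Oxford University Press, 2013.

T. T. Cai, A. Chakraborty and L. Vuursteen. The cost of adaptation under differential privacy: optimal adaptive federated density estimation. arXiv:2512.14337, 2025.

V. H. de la Peña, M. J. Klass and T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability*, 32:1902–1933, 2004.

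C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. In *Theory of Cryptography*, pages 265–284. Springer, 2006.

A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Annals of Statistics*, 39:1608–1632, 2011.

M. Kroll. On density estimation at a fixed point under local differential privacy. *Electronic Journal of Statistics*, 15:1783–1813, 2021.

T. Randrianarisoa, L. Steinberger and B. Szabó. Towards multi-purpose locally differentially-private synthetic data release via spline wavelet plug-in estimation. arXiv:2508.13969, 2025.

S. Schluttenhofer and J. Johannes. Adaptive pointwise density estimation under local differential privacy. arXiv:2206.07663, 2022.

Q.-M. Shao. Self-normalized large deviations. *Annals of Probability*, 25:285–328, 1997.
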